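# Ergodicity or Symmetry: A Dichotomy for Coupled Random Scan Gibbs Samplers with Analytic Targets

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Two random scan Gibbs samplers for a density $\pi$ on $\mathbb R^n$ are coupled antithetically: where one inverts a conditional distribution function at $U$, the other inverts its own at $1-U$. Frigessi, Gåsemyr and Rue left open whether such a pair converges, whether its stationary distribution is unique, and where that distribution lives. We prove a dichotomy for positive densities that have real analytic conditional distribution functions and do not split into independent blocks. Either $\pi$ is preserved by a componentwise decreasing map, or the pair converges in total variation, from every initial state, to a unique stationary distribution with support of dimension $2n-1$. No attractivity or contraction is assumed.

In the second case the antithetic estimator obeys a central limit theorem with positive variance, for every non-constant analytic function with finite asymptotic variance under the single sampler. For these targets and functions, a variance of order $T^{-2}$ after $T$ steps can therefore come only from a symmetry. In the first case uniqueness can fail, and we give an explicit bivariate example in which the order of the variance depends on the initial state. The dichotomy extends to two different analytic targets run on common random numbers.

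**KEYWORDS:** Antithetic variables; Common random numbers; Copula; Gibbs sampler; Harris recurrence; Knothe–Rosenblatt map.

## 1 INTRODUCTION

The Gibbs sampler estimates $\mathrm E f(X)$ under a density $\pi$ by redrawing one component at a time and averaging $f$ along the trajectory. If the draws are made by inversion, the trajectory is a function of a stream of uniform numbers $U^t$, and a second sampler can be run on the same stream. Frigessi, Gåsemyr & Rue (1999), hereafter FGR, give $U^t$ to a chain $X^t$ and $1-U^t$ to a chain $Y^t$, and use

$$
\hat{\hat f}=\frac1{2T}\sum_{t=1}^T\big(f(X^t)+f(Y^t)\big). \tag{1}
$$

They prove variance reduction for attractive $\pi$ and monotone $f$. For normal $\pi$, linear $f$ and a deterministic scan they find the much smaller variance $\mathcal O(T^{-2})$.

Ergodicity of each chain says little about the pair. A transition moves two coordinates with one random number, so the joint kernel is singular. In general it is not reversible and no stationary distribution is known. Section 5 of FGR asks whether the pair converges, whether it can have several ergodic classes, and what the support of a stationary distribution looks like. Their Theorem 3, based on Arjas & Gasbarra (1996), gives positive recurrence once irreducibility is assumed. These questions matter in practice, because the long run variance of (1) depends on the joint stationary distribution.

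We show that for a random scan and an analytic target without independent blocks, symmetry is the only possible obstruction to joint ergodicity. The argument works equally for two different targets driven by common random numbers, and Section 2 sets it up in that generality.

In Section 3 we assume only positivity and continuity. We find an explicit set, the union of the Knothe–Rosenblatt graphs of the two targets, that the pair approaches from every initial state. Section 4 contains the dichotomy for analytic targets. In Section 5 we deduce, for analytic $f$ with finite asymptotic variance, that the order $T^{-2}$ requires symmetry. Section 6 treats symmetric targets, with a sufficient condition for this order on a cube and an example with more than one ergodic class. Related work is discussed in Section 7, and all proofs are in the Appendix.

## 2 THE COUPLED CHAINS

Let $n\ge2$. The samplers commute with increasing changes of the individual coordinates, so $\mathbb R^n$ may be replaced by any product of open intervals. For a density $\pi$ and $i\notin C\subset\{1,\dots,n\}$, put

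$$
F_{i|C}(x)=\mathrm P(X_i\le x_i\mid X_C=x_C).
$$

When $C$ contains all other components we write $F_i(x)$ or $F_i(x_i\mid x_{-i})$. For a second density $\rho$ we use the letter $G$.

**DEFINITION 1** *A density is regular if it is positive and continuous, and every marginal density obtained by integrating out some components is finite and continuous. It is analytic if, in addition, all the functions $F_{i|C}$ are real analytic.*

For a regular density, Scheffé's lemma shows that the $F_{i|C}$ and their inverses in $x_i$ are jointly continuous. For an analytic density the inverses are analytic. Both properties pass to conditional distributions. Finite mixtures of normal densities are analytic, and so are logistic regression posteriors under a normal prior, since they extend holomorphically to a strip around $\mathbb R^n$ with a Gaussian bound.

Write $z=(x,y)$ and $z_i=(x_i,y_i)$. For $0<u<1$, let $\Psi_i(z,u)$ be the state obtained by replacing $z_i$ with

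$$
\big(F_i^{-1}(u\mid x_{-i}),\;G_i^{-1}(u\mid y_{-i})\big).
$$

The coupled chain is

$$
Z^{t+1}=\Psi_{I^t}(Z^t,U^t), \tag{2}
$$

where the $I^t$ are uniform on $\{1,\dots,n\}$, the $U^t$ are uniform on $(0,1)$, and all are independent of each other and of $Z^0$. Its kernel is denoted by $P$. An update of component $i$ puts the state on the hypersurface

$$
\Sigma_i=\{z:F_i(x)=G_i(y)\}.
$$

The pair $(X^t,Y^t)$ is the antithetic sampler of FGR exactly when $(X^t,-Y^t)$ follows (2) with $\rho(y)=\pi(-y)$.

**DEFINITION 2** *The densities $\pi$ and $\rho$ have the same copula if a map $H(x)=(H_1(x_1),\dots,H_n(x_n))$, with every $H_i$ an increasing homeomorphism, carries $\pi$ to $\rho$. The density $\pi$ is symmetric if a map of this form with every $H_i$ decreasing carries $\pi$ to itself.*

Thus $\pi$ is symmetric if and only if $\pi(x)$ and $\pi(-x)$ have the same copula. The symmetry can be hidden, since the marginals may be skew. It fixes the vector $m$ of marginal medians and forces $F_i(m)=1/2$. A single inequality $F_i(m)\ne1/2$ therefore rules it out.

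## 3 THE SUPPORT OF THE COUPLED CHAINS

Fix an ordering of the components, say $1,\dots,n$. The equations

$$
F_{i|\{1,\dots,i-1\}}(x)=G_{i|\{1,\dots,i-1\}}(y),\qquad i=1,\dots,n, \tag{3}
$$

define a continuous map $y=K(x)$ carrying $\pi$ to $\rho$ (Rosenblatt, 1952; Knothe, 1957). We call its graph a *KR graph*. There is one for each ordering. If the copulas agree, all these maps equal $H$, because $H$ preserves every conditional distribution function.

Call a set *absorbing* if it is mapped into itself by every $\Psi_i(\cdot,u)$.

**THEOREM 1** *Let $\pi$ and $\rho$ be regular. The chain (2) has a smallest non-empty closed absorbing set $\mathcal S$, and $\mathcal S$ contains every KR graph. The set $\mathcal S$ carries a stationary distribution and lies in the support of every stationary distribution. From any initial state, each open set that meets $\mathcal S$ is visited infinitely often with probability one.*

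The algorithm evaluates only full conditional distributions, yet it finds the maps (3), which are built from marginal ones. The proof steers one component into position by an intermediate value argument, leaves it there, and repeats with the others.

Theorem 5 of FGR says that if the support of an ergodic joint chain is the graph of a map, then the map acts componentwise. For the chain (2), Theorem 1 identifies this map without assuming ergodicity: it must equal $K$ for every ordering. For $\rho=\pi$, Theorem 1 says that two samplers on common random numbers come arbitrarily close infinitely often. Section 6 shows that they need not stay close.

## 4 JOINT ERGODICITY FOR ANALYTIC TARGET DENSITIES

The *interaction graph* joins $i\ne j$ if $\partial_i\partial_j\log\pi$ or $\partial_i\partial_j\log\rho$ is not identically zero. It is connected unless both densities factor over a common partition of the components. For the antithetic sampler, connectedness means that $\pi$ does not split into independent blocks.

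**THEOREM 2** *Let $\pi$ and $\rho$ be analytic, with connected interaction graph. Exactly one of the following holds for the random scan chain (2).*

*(a) The densities have the same copula, and $\mathcal S$ is the graph of $H$.*

*(b) The chain is aperiodic and positive Harris recurrent. It has a unique stationary distribution $\mu$, and*

$$
\|P^t(z,\cdot)-\mu\|_{\rm TV}\to0\qquad\text{for every }z.
$$

*The support of $\mu$ is $\mathcal S$. It lies in $\Sigma_1\cup\dots\cup\Sigma_n$ and contains a non-empty relatively open subset of each $\Sigma_i$.*

*In particular, the antithetic sampler satisfies (b) whenever $\pi$ is analytic, has no independent blocks and is not symmetric.*

So $\mathcal S$ has either the smallest possible dimension, $n$, or the largest, $2n-1$. A difference between the copulas that involves only two components spreads through the whole graph.

The proof also shows that compact sets are petite in case (b). Suppose each single sampler satisfies a geometric drift condition with a finite function whose sublevel sets are bounded. The sum of the two functions is then a drift function for the pair, which is therefore geometrically ergodic (Meyn & Tweedie, 1993, Theorem 15.0.1).

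## 5 THE ORDER OF THE VARIANCE FOR ASYMMETRIC TARGET DENSITIES

We return to the antithetic pair $(X^t,Y^t)$. Say that $f\in L^2(\pi)$ has *finite asymptotic variance* if $\mathrm{Var}\big(\sum_{t\le T}f(X^t)\big)=\mathcal O(T)$ for the single stationary sampler.

**THEOREM 3** *Let $\pi$ be analytic, without independent blocks and not symmetric. Let $f$ be real analytic and non-constant, with finite asymptotic variance. Under a random scan there is $\sigma^2\in(0,\infty)$ such that, for every initial distribution,*

$$
\sqrt T\,\big(\hat{\hat f}-\mathrm E f(X)\big)\Rightarrow \mathrm N(0,\sigma^2).
$$

*Consequently $\liminf_T T\,\mathrm{Var}(\hat{\hat f})\ge\sigma^2>0$.*

This is a converse, for the random scan, to the phenomenon in Theorem 2 of FGR. Within this class of targets, if the mean of even one component with finite asymptotic variance is estimated with variance $o(1/T)$, then the whole joint distribution is symmetric. The theorem also shows that, for an asymmetric target, the limiting variance does not depend on how the two chains are started.

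## 6 SYMMETRIC TARGET DENSITIES

Let $H$ be the componentwise decreasing symmetry of $\pi$. It is an involution, and $F_i(H(y))=1-F_i(y)$. Hence $\widetilde Y^t=H(Y^t)$ follows the same recursion as $X^t$, with the same random numbers. The law of $(X,H(X))$, $X\sim\pi$, is stationary, and we call it the *graph law*. Under it, (1) is exact whenever $f+f\circ H$ is constant.

It remains to ask whether the graph attracts other initial states. Let $\Phi^m$ be the random map formed by $m$ steps of the single sampler, and put

$$
\lambda=\inf_{m\ge1}\frac1m\,\mathrm E\log\|D\Phi^m(X)\|,\qquad X\sim\pi .
$$

**THEOREM 4** *Let $\pi$ be symmetric, positive and continuously differentiable on $[0,1]^n$, and suppose $\lambda<0$. Under a random scan the graph law is the only stationary distribution. If $f$ is Lipschitz and $f+f\circ H$ is constant, then (1) has mean squared error $\mathcal O(T^{-2})$, uniformly in the initial state.*

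Symmetry alone is not sufficient. For an integer $k\ge2$, consider the density on the unit square

$$
\pi(x_1,x_2)=1+\tfrac14\cos 2\pi(kx_1-x_2)+\tfrac14\cos 2\pi(kx_2-x_1), \tag{4}
$$

where $\pi$ inside a trigonometric function is the usual constant. It is analytic, lies between $1/2$ and $3/2$, has uniform marginals and is preserved by $H(x)=(1-x_1,1-x_2)$.

**THEOREM 5** *For all sufficiently large $k$, the random scan antithetic sampler for (4) has a stationary distribution that is singular with respect to the graph law. Let $f(x)=x_1$. Under the graph law, $\mathrm{Var}(\hat{\hat f})=0$. If $X^0$ and $Y^0$ have density $\pi$ and are either independent or equal, then $\mathrm{Var}(\hat{\hat f})\ge c/T$ for some $c>0$ and all $T$.*

Several ergodic classes can therefore occur, and the initial state can decide the order of the variance. The two unfavourable initializations are the ones FGR use in their theory and in their experiments. Transforming the marginals to normal ones gives a positive analytic density on $\mathbb R^2$ with the same failure of uniqueness.

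## 7 CONCLUSIONS

For analytic targets without independent blocks, the random scan antithetic Gibbs sampler is jointly ergodic unless the target is symmetric. Under the conditions of Theorem 3, symmetry is also necessary for a gain in the order of the variance. Among symmetric targets, both a gain in order and a loss of uniqueness occur.

Samplers that share random numbers have been studied from several directions. Craiu & Meng (2005) extend the antithetic construction to more than two chains, with guarantees based on monotonicity. Johnson (1996) and Neal (2017) run Gibbs samplers for one target on common random numbers. Pinto & Neal (2001) couple a sampler to one for an approximating distribution, which is the two-target setting of Theorem 2. Nüsken & Pavliotis (2019) optimize the asymptotic variance over ergodic couplings, and Farell (2026) studies shared noise for Langevin chains. We know of no earlier criterion for joint ergodicity of coupled Gibbs samplers in terms of the copulas.

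Some of our tools are standard. The passage from a control map of full rank to a small set follows Meyn & Tweedie (1993, Chapter 7); see Jakubczyk & Sontag (1990) for rank conditions in discrete time. The role of the Lyapunov exponent, and the use of small powers of the distance in Theorems 4 and 5, are familiar from stochastic flows and iterated random functions (Baxendale & Stroock, 1988; Diaconis & Freedman, 1999). The new steps are the reachability of the KR graphs and the proof that different copulas force full rank.

The proof of the dichotomy leaves some components untouched while others are updated, so it does not cover deterministic scans. We have not determined how many ergodic classes a symmetric target can have. Theorem 3 gives the order of the variance and does not compare its constant with that of a single chain.

## A PROOFS

A *word* is a non-empty sequence $w=i_1\cdots i_m$ of component indices. For *controls* $u\in(0,1)^m$, let $\Psi_w(z,u)$ be the result of performing these updates in order. Let $\mathcal R(z)$ be the closure of the set of all states $\Psi_w(z,u)$. By continuity it is absorbing. Put

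$$
\mathcal S=\bigcap_z\mathcal R(z).
$$

This set is closed and absorbing, and it lies in every non-empty closed absorbing set. For $z\in\mathcal S$ we have $\mathcal R(z)=\mathcal S$. We also write

$$
h_i(s\mid z)=G_i^{-1}\big(F_i(s\mid x_{-i})\mid y_{-i}\big).
$$

An update of component $i$ can place $z_i$ at any point of the graph of this increasing function, and nowhere else.

Each single sampler converges in total variation from every initial state, under a random or a deterministic scan. Indeed, a sweep has a strictly positive transition density, and the law of the state is absolutely continuous once all components have been updated. The convergence then follows from Tierney (1994, Theorem 1).

### A.1 Proof of Theorem 1

We first steer one component. Let $h=G_{1|\emptyset}^{-1}\circ F_{1|\emptyset}$ be the increasing map between the first marginals.

**LEMMA 1** *For every $z$, $s\in\mathbb R$ and $\epsilon>0$, some state $\Psi_w(z,u)$ has $x_1=s$ and $|y_1-h(s)|<\epsilon$.*

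PROOF Let $w$ consist of $m$ sweeps. The function $u\mapsto h_1(s\mid\Psi_w(z,u))$ is continuous on a connected set. If it takes a value within $\epsilon$ of $h(s)$, one more update of component 1 proves the lemma. Otherwise it is everywhere at most $h(s)-\epsilon$, or everywhere at least $h(s)+\epsilon$.

Run the word $w1$ with independent uniform controls. In the first case the final state satisfies

$$
\mathrm P(X_1\le s)\le \mathrm P(Y_1\le h(s)-\epsilon).
$$

As $m\to\infty$, the two sides tend to $G_{1|\emptyset}(h(s))$ and to the strictly smaller number $G_{1|\emptyset}(h(s)-\epsilon)$. So this case is impossible for large $m$. The second case is excluded in the same way, using $\mathrm P(X_1\ge s)$. ■

PROOF OF THEOREM 1 We show by induction on $n$ that $(x^*,K(x^*))\in\mathcal R(z)$ for all $x^*$ and $z$. For one component this holds after a single update.

In general, use Lemma 1 to reach $x_1=x_1^*$ with $y_1$ close to $h(x_1^*)$. Words that omit the letter 1 then run the coupled sampler for the regular densities $\pi(\cdot\mid x_1^*)$ and $\rho(\cdot\mid y_1)$. By induction they approach the point of the corresponding KR graph above $x^*_{-1}$. That point depends continuously on $y_1$, and $\mathcal R(z)$ is closed, so the claim follows. The ordering was arbitrary. Hence $\mathcal S$ contains every KR graph, and in particular it is not empty.

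The kernel $P$ is Feller. For every initial state the laws of $Z^t$ are tight, because both marginals converge. Weak limits of their Cesàro averages are therefore stationary. Starting in $\mathcal S$ gives one that is carried by $\mathcal S$. The support of any stationary distribution is closed and, by continuity, absorbing, so it contains $\mathcal S$.

Let $W$ be open and meet $\mathcal S$. The probability $q(z)$ of visiting $W$ at some positive time is positive and lower semicontinuous. It is therefore bounded away from zero on compact sets. By tightness and Fatou's lemma, with probability one some compact set is visited infinitely often, so $\limsup_t q(Z^t)>0$. Lévy's zero-one law shows that $q(Z^t)$ converges almost surely to the indicator of infinitely many visits to $W$. That indicator must equal one. ■

### A.2 Proof of Theorem 2

All densities in this subsection are analytic. We need three lemmas.

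**LEMMA 2** *For $a\ne b$, the determinant $\partial(F_a,F_b)/\partial(x_a,x_b)$ is not identically zero.*

PROOF Fix the other components, so that the density is bivariate. Each level set of $F_a$ is a graph over $x_b$, and is thus a connected curve. If the determinant vanishes identically, $F_b$ is constant on these curves, so it is a function of $F_a$. Since $F_a(X)$ is independent of $X_b$, so is $V=F_b(X)$. But $V$ is also independent of $X_a$, which gives

$$
\mathrm P(X_b\le0\mid V=v)=\mathrm P\big(F_b(0\mid X_a)\ge v\big).
$$

The right side tends to 1 as $v\to0$ and to 0 as $v\to1$. This contradicts independence of $V$ and $X_b$. ■

Call $z=(x,y)$ *generic* if the following hold at $x$, and the corresponding statements for $\rho$ and $G$ hold at $y$:

- all the determinants in Lemma 2 are non-zero;
- $\partial_jF_i\ne0$ whenever $i\neq j$ and $\partial_i\partial_j\log\pi\not\equiv0$.

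The functions in the second condition are not identically zero, because $\partial_jF_i\equiv0$ implies $\partial_i\partial_j\log\pi\equiv0$. A property holds for *generic controls* if it holds outside the zero set of a non-zero analytic function of $u$. Such sets of controls are open and dense, and so are their finite intersections. If the derivative of an analytic map has rank at least $r$ at one control, it does so for generic controls.

If $z$ is generic, then $\Psi_w(z,u)$ is generic for generic controls. Indeed, one choice of controls leaves $x$ unchanged and another leaves $y$ unchanged, so none of the defining functions vanishes identically in $u$. For $w=1\cdots n$ the same conclusion holds from any $z$, since each of $x$ and $y$ separately can be given any value. Thus $\mathcal S$ contains a generic state. Since $\mathcal R(z)=\mathcal S$ on $\mathcal S$, generic states are dense in $\mathcal S$.

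Let $A$ be a set of at least two components. Call $z$ *$A$-free* if there are $i\in A$ and a word $w$ in the letters of $A$ such that

$$
u\mapsto\Psi_w(z,u)_{A\setminus\{i\}}
$$

has a surjective derivative at some $u$. For a given word this is an open condition on $z$. We write $d_A$ for the differential with respect to the components in $A$.

**LEMMA 3** *Let $A$ be connected in the interaction graph, and let $z$ be generic and $A$-free by a word of length at most $L$.*

*(i) For each $i\in A$ there is a word $w_i$ in the letters of $A$, ending in $i$ and of length at most $L+|A|$, such that for generic controls the derivative of $u\mapsto\Psi_{w_i}(z,u)_A$ has range*

$$
T_i=\{(\xi,\eta):d_AF_i\,\xi=d_AG_i\,\eta\},
$$

*the differentials being taken at the final state.*

*(ii) If $j\notin A$ has a neighbour in $A$, there is a word $w$ in the letters of $A\cup\{j\}$, of length at most $L+n$, such that $u\mapsto\Psi_w(z,u)_j$ has rank two for generic controls.*

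*(iii) If, at a control of rank two in (ii), the final state is $A$-free by a word of length $L'$, then $z$ is $(A\cup\{j\})$-free by a word of length at most $L+n+L'$.*

PROOF (i) Suppose a word gives a surjective derivative onto the components in $A\setminus\{a\}$. Append the letter $a$. The new control moves $z_a$ along $\Sigma_a$, so the range becomes $T_a$. For generic controls the final state is generic. If $b\in A$ is a neighbour of $a$, the linear form defining $T_a$ is then non-zero on the $z_b$-plane. Hence $T_a$ projects onto the components in $A\setminus\{b\}$. Repeat along a path in $A$ that ends at $i$.

(ii) By symmetry we may suppose that an edge from $j$ to $A$ comes from $\rho$. Take distinct $a,b\in A$, and suppose that neither $w_aj$ nor $w_bj$ gives rank two at any control.

Fix $i\in\{a,b\}$, take generic controls for $w_i$, and let $(x',y')$ be the state they produce. For the last letter $j$ use the control $G_j(y')$, which leaves $y'$ unchanged. Varying this last control changes $x_j$ at a non-zero rate. On the other hand, $T_i$ contains every vector $(0,\eta)$ with $d_AG_i(y')\eta=0$. Such a vector leaves the new $x_j$ unchanged to first order, and changes the new $y_j$ at the rate

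$$
-\,d_AG_j(y')\,\eta\,\big/\,\partial_jG_j(y').
$$

As the rank is below two, this rate is zero. Hence $d_AG_j(y')$ is a multiple of $d_AG_i(y')$.

Since $\partial_iF_i>0$, the space $T_i$ projects onto all $\eta$. The attained values $y'_A$ therefore fill an open set, while $y'_{-A}=y_{-A}$. By analyticity, $d_AG_j\wedge d_AG_i=0$ for all values of $y_A'$, and in particular at the initial $y$. This holds for both $i=a$ and $i=b$. At the generic point $y$, however, $d_AG_a$ and $d_AG_b$ are linearly independent and $d_AG_j\ne0$. This is a contradiction.

(iii) Concatenate the two words. The second does not alter $z_j$, so the derivative is block triangular, with surjective diagonal blocks. ■

Call a state *free* if it is $\{1,\dots,n\}$-free.

**LEMMA 4** *If the interaction graph is connected and the copulas differ, then every state is free.*

PROOF The free states form an open set, and a state from which a free state can be reached is itself free. By Theorem 1 it is enough to find one free state in $\mathcal S$.

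We use induction on $n$. Choose distinct leaves $j,l$ of a spanning tree of the interaction graph. Removing either of them leaves the graph connected. For $m\in\{j,l\}$, let $D_m$ be the set of $z_m\in\mathbb R^2$ for which $\pi(\cdot\mid x_m)$ and $\rho(\cdot\mid y_m)$ have different copulas.

*Case 1: some $z\in\mathcal S$ has $z_j\in D_j$ or $z_l\in D_l$.* Say $z_j\in D_j$. Then $n\ge3$, since any two univariate densities have the same copula. Put $A=\{1,\dots,n\}\setminus\{j\}$.

The two conditional densities have the same copula exactly when their KR map coincides with the componentwise map that matches their univariate marginals. For each fixed argument $x_A$, both maps are analytic functions of $z_j$. Hence $D_j$, being non-empty, is open and dense.

Every generic state with $z_j\in D_j$ is $A$-free. Indeed, genericity ensures that the conditional densities retain all edges within $A$, so their graph is connected, and the induction hypothesis applies to them.

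Since generic states are dense in $\mathcal S$, we can choose a generic $z\in\mathcal S$ with $z_j\in D_j$. Apply Lemma 3(ii). On the open set of controls that give rank two and a generic final state, the final value of $z_j$ fills an open subset of $\mathbb R^2$. This subset meets $D_j$. For such a control the final state is $A$-free, so $z$ is free by Lemma 3(iii).

*Case 2: every $z\in\mathcal S$ has $z_j\notin D_j$ and $z_l\notin D_l$.* This case includes $n=2$ and does not use the induction hypothesis. Let

$$
\mathcal F=\mathcal S\cap\Sigma_1\cap\dots\cap\Sigma_n .
$$

A state in $\mathcal F$ is left fixed by every word, if the control $F_i(x)$ is used at each letter $i$. We proceed in three steps.

*Step 1: $\mathcal F$ is not empty.* Let $K$ be the KR map for an ordering that begins with $j,l$. For $X\sim\pi$, both $F_{j|\{l\}}(X)$ and $G_{j|\{l\}}(K(X))$ are uniform. Their difference has mean zero and is a continuous function of $X$, so it vanishes at some $x$. Put $z=(x,K(x))\in\mathcal S$.

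By (3), $z_{-j}$ lies on a KR graph of the conditional densities given $z_j$. The additional equation $F_{j|\{l\}}(x)=G_{j|\{l\}}(y)$ shows that $z_{-l}$ lies on a KR graph of the conditional densities given $z_l$, for an ordering that begins with $j$. The remaining equations are the same in both cases, as they condition on both $j$ and $l$.

By the assumption of Case 2, each of these graphs is the graph of a componentwise increasing map between the conditional densities. Such a map preserves the full conditional distribution functions. Thus $F_i(x)=G_i(y)$ for all $i\ne j$ and for all $i\ne l$. Hence $z\in\mathcal F$.

*Step 2: some $z^0\in\mathcal F$ is $\{a,b\}$-free for an edge $\{a,b\}$.* Suppose that for all $z\in\mathcal F$ and $a\ne b$ the function $h_b(\cdot\mid\Psi_a(z,u))$ does not depend on $u$. Taking $u=F_a(x)$ shows that it equals $h_b(\cdot\mid z)$. An update of $a$ does not change $h_a$ either. So every update maps $\mathcal F$ into itself and preserves all $n$ functions $h_i$.

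It follows that $\mathcal S=\mathcal R(z)$ lies in the graph of the componentwise map $(h_i(\cdot\mid z))_i$. By Theorem 1 this map is a KR map, so the copulas agree, contrary to assumption.

There are therefore $z^0\in\mathcal F$, $a\ne b$ and $s$ for which $h_b(s\mid\Psi_a(z^0,u))$ has a non-zero derivative at some $u$. The word $ab$ then gives rank two at component $b$, so $z^0$ is $\{a,b\}$-free. The components $a,b$ are neighbours, since otherwise $h_b$ would not depend on $z_a$.

*Step 3: from the edge to the whole graph.* Enlarge $A=\{a,b\}$ one neighbouring component at a time. We claim that at each stage there are a neighbourhood $N_A$ of $z^0$ and an integer $L_A$ such that every generic state in $N_A$ is $A$-free by a word of length at most $L_A$. For $\{a,b\}$ this follows from Step 2 and openness.

Suppose it holds for $A$, and let $m\notin A$ have a neighbour in $A$. There are finitely many words of length at most $L_A+n$, and each fixes $z^0$ for suitable controls. We can thus choose a neighbourhood $N'\subset N_A$ of $z^0$ with the following property: from any $z\in N'$, each of these words leads into $N_A$ for a non-empty open set of controls.

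For generic $z\in N'$, take the word given by Lemma 3(ii) for the component $m$, and choose generic controls in that open set. They give rank two and a generic final state in $N_A$. By Lemma 3(iii), the claim holds for $A\cup\{m\}$ with $N'$ and $2L_A+n$.

At the last stage all generic states near $z^0$ are free. Some of them belong to $\mathcal S$, because generic states are dense in $\mathcal S$. ■

PROOF OF THEOREM 2 If the copulas agree, the graph of $H$ is closed and absorbing, and it is a KR graph. Hence it equals $\mathcal S$, which is (a). This excludes (b), since $n<2n-1$.

Suppose the copulas differ. Fix a generic $z^*\in\mathcal S$ and a component $i$. By Lemmas 4 and 3(i), there is a word $w$, of length $m$ say, such that $u\mapsto\Psi_w(z^*,u)_{-i}$ has a surjective derivative at some control.

Select $2n-2$ controls that give a non-zero minor. Apply the inverse function theorem to them, with the initial state and the other controls as parameters. This gives a neighbourhood $W$ of $z^*$, a bounded non-empty open set $V\subset\mathbb R^{2n-2}$ and $c>0$ such that, with uniform controls $U$,

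$$
\mathrm P\big(\Psi_w(z,U)_{-i}\in B\big)\ge c\,\mathrm{Leb}(B\cap V),\qquad z\in W.
$$

Let $\nu$ be the law obtained by drawing $z_{-i}$ uniformly from $V$ and then updating component $i$. The scan follows each of the words $wi$ and $wii$ with positive probability. Thus, for some $c'>0$,

$$
P^{m+1}(z,\cdot)\ge c'\nu\quad\text{and}\quad P^{m+2}(z,\cdot)\ge c'\nu,\qquad z\in W. \tag{5}
$$

By Theorem 1, the small set $W$ is visited infinitely often almost surely from every state. The chain is therefore $\nu$-irreducible and Harris recurrent. It is aperiodic because (5) holds at two consecutive times. It has a stationary probability distribution $\mu$ by Theorem 1. Uniqueness and convergence in total variation from every state follow from Meyn & Tweedie (1993, Theorem 13.3.3).

By uniqueness and Theorem 1, the support of $\mu$ is $\mathcal S$. It lies in the closed set $\bigcup_i\Sigma_i$, which is entered after one step. By (5) it contains the support of $\nu$, and so a relatively open subset of $\Sigma_i$. The index $i$ was arbitrary.

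Finally, $\sum_{t\ge1}2^{-t}P^t(z,W)$ is positive and lower semicontinuous in $z$. Together with (5), this shows that compact sets are petite. ■

### A.3 Proof of Theorem 3

Here $Z^t=(X^t,Y^t)$ is the antithetic pair, so $\Sigma_i$ becomes $\{F_i(x)+F_i(y)=1\}$. Assume $\mathrm Ef(X)=0$, put $g(z)=f(x)+f(y)$, and start the pair in $\mu$. Norms are $L^2$ norms.

The kernel $Q$ of the single random scan sampler is reversible and ergodic. Let $\varphi_\epsilon=(1+\epsilon-Q)^{-1}f$. For $f$ with finite asymptotic variance, Kipnis & Varadhan (1986, Theorem 1.3 and its proof) show that as $\epsilon\to0$,

$$
\epsilon\varphi_\epsilon\to0,\qquad \varphi_\epsilon(X^1)-Q\varphi_\epsilon(X^0)\to\Delta(X^0,X^1)
$$

in $L^2$, for some function $\Delta$. They also show that

$$
\Big\|\sum_{t=1}^Tf(X^t)-\sum_{t=1}^T\Delta(X^{t-1},X^t)\Big\|=o(\sqrt T).
$$

Each component of the pair has kernel $Q$ with respect to the joint filtration. Hence

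$$
M_t=\Delta(X^{t-1},X^t)+\Delta(Y^{t-1},Y^t)
$$

is a stationary martingale difference sequence. It is ergodic by Theorem 2. The martingale central limit theorem gives the asserted limit, with $\sigma^2=\|M_1\|^2/4$. The limit holds for every initial distribution, since finitely many terms are negligible and the law of $Z^t$ converges to $\mu$ in total variation. Variance is lower semicontinuous under weak convergence, which gives the inequality for the $\liminf$.

It remains to prove that $\sigma^2>0$. Put $\gamma(z)=\varphi_\epsilon(x)+\varphi_\epsilon(y)$ and $\delta=\|\gamma(Z^1)-P\gamma(Z^0)\|$. Let $U'$ be a further independent uniform variable. Repeating an update overwrites its result, so

$$
Z':=\Psi_{I^0}(Z^0,U')=\Psi_{I^0}(Z^1,U').
$$

Now write

$$
\gamma(Z^1)-P\gamma(Z^1)=\big[\gamma(Z^1)-P\gamma(Z^0)\big]+\big[P\gamma(Z^0)-\gamma(Z')\big]+\big[\gamma(Z')-P\gamma(Z^1)\big].
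$$

The first two brackets have norm $\delta$. The pair $(Z^1,Z')$ has the law of $(Z^1,Z^2)$ conditioned on the event $I^1=I^0$, which has probability $1/n$. So the third bracket has norm at most $\sqrt n\,\delta$. Since $\gamma-P\gamma=g-\epsilon\gamma$, letting $\epsilon\to0$ yields

$$
\|g\|_{L^2(\mu)}\le(2+\sqrt n)\,\|M_1\|.
$$

If $\sigma^2=0$, then $g$ vanishes on the support of $\mu$. By Theorem 2, $f(x)+f(y)=0$ on a relatively open subset of each $\Sigma_i$. Differentiating with $y$ held fixed shows that $df$ vanishes on the kernel of $dF_i$, for $x$ in an open set. By analyticity, $df\wedge dF_i\equiv0$ for every $i$. By Lemma 2, $dF_1$ and $dF_2$ are linearly independent on a dense set. Hence $df\equiv0$, contrary to assumption. ■

### A.4 Proof of Theorem 4

The derivative $D\Phi^m$ is bounded and uniformly continuous in the state, uniformly in the random numbers. The single sampler is uniformly ergodic, since the density of a sweep is bounded below.

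As $\lambda<0$, there are $m_0$ and $\eta>0$ such that the bounded function $\mathrm E\log(\|D\Phi^{m_0}(x)\|+\eta)$ has negative mean under $\pi$. Let $m\ge n$ be a large multiple of $m_0$. Sum the variables $\log(\|D\Phi^{m_0}\|+\eta)$ over consecutive blocks of the trajectory from $x$. By the chain rule and uniform ergodicity, this gives a uniformly bounded variable $\Lambda_x$ with

$$
\log\|D\Phi^m(x)\|\le\Lambda_x,\qquad\sup_x\mathrm E\Lambda_x\le-1.
$$

Hence $\sup_x\mathrm E\|D\Phi^m(x)\|^p<1$ for some small $p\in(0,1)$. By uniform continuity there are $\delta>0$ and $\theta<1$ with

$$
\mathrm E|\Phi^m(x)-\Phi^m(x')|^p\le\theta\,|x-x'|^p\qquad\text{whenever }|x-x'|\le\delta .
$$

With positive probability the last $n$ steps form a sweep with all controls near zero. They then map the whole cube into a set of diameter at most $\delta/2$. Consequently $m$ steps contract the expectation of $\min(1,|x-x'|/\delta)^p$ by a fixed factor below one, for all $x,x'$. Therefore

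$$
\mathrm E|X^t-H(Y^t)|^2\le Ce^{-ct},
$$

uniformly in the initial state. Every stationary distribution is thus carried by the graph of $H$, and equals the graph law.

If $f+f\circ H$ is constant, the constant is $2\mathrm Ef(X)$. Then

$$
2T\big(\hat{\hat f}-\mathrm Ef(X)\big)=\sum_{t=1}^T\big(f(X^t)-f(H(Y^t))\big).
$$

For Lipschitz $f$ the right side is bounded in $L^2$, uniformly in $T$. ■

### A.5 Proof of Theorem 5

We compare $X^t$ and $\widetilde Y^t=H(Y^t)$, which use common random numbers. The density (4) is exchangeable, so both components are updated by the same rule. The conditional distribution function of one component, given that the other equals $s$, is

$$
F(r\mid s)=r+\frac{\sin2\pi ks-\sin2\pi(ks-r)}{8\pi}+\frac{\sin2\pi(kr-s)+\sin2\pi s}{8\pi k}.
$$

Suppose the conditioning values in the two chains are $s$ and $s'$, and let $d\in(0,1/2]$ be their distance modulo one. The new values $R,R'$ satisfy $F(R\mid s)=F(R'\mid s')=U$. Put $\Gamma(r)=F(r\mid s)-F(r\mid s')$. The bounds on the density give

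$$
\tfrac23|\Gamma(R)|\le|R-R'|\le2|\Gamma(R)|<\tfrac12 .
$$

In particular the new distance modulo one is $d'=|R-R'|$.

The function $\Gamma$ is a trigonometric polynomial with frequencies $0,\pm1,\pm k$. Its coefficients at frequencies $1$ and $k$ have moduli $|\sin\pi kd|/(8\pi)$ and $\sin(\pi d)/(8\pi k)$.

We use the Turán–Nazarov inequality (Nazarov, 1994). There is an absolute constant $C_0$ such that a trigonometric polynomial $p$ with $q$ terms, at arbitrary integer frequencies and with coefficients $c_j$, satisfies

$$
\sum_j|c_j|\le\big(C_0/\mathrm{Leb}(E)\big)^{q-1}\sup_E|p|
$$

for every $E\subset[0,1]$ of positive measure. Thus the set where $|\Gamma|\le\eta\sum_j|c_j|$ has measure at most $C_0\eta^{1/4}$ for $0<\eta<1$. Since $R$ has density at most $3/2$, integration gives

$$
\mathrm E\,(d')^{-1/8}\le C_1\big(|\sin\pi kd|+k^{-1}\sin\pi d\big)^{-1/8},
$$

with $C_1$ independent of $k$. The expression in parentheses is at least $2kd$ if $d\le1/(2k)$, and at least $k^{-2}$ otherwise. For $k$ so large that $C_1(2k)^{-1/8}\le1/2$, we obtain

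$$
\mathrm E\,(d')^{-1/8}\le\tfrac12\,d^{-1/8}+b,\qquad b=C_1k^{1/4}.
$$

Let $d_i$ be the distance modulo one between $x_i$ and $\widetilde y_i$, and put $V=d_1^{-1/8}+d_2^{-1/8}$. Averaging over the two possible updates gives $PV\le\frac34V+b$. Under either of the two initializations, each $d_i$ is uniform on $[0,1/2]$, so $\mathrm EV(Z^0)<\infty$. Therefore

$$
\sup_t\mathrm EV(Z^t)<\infty. \tag{6}
$$

Any weak limit of the Cesàro averages of the laws of $Z^t$ is stationary. It gives $V$ a finite mean, because $V$ is lower semicontinuous. It thus gives no mass to the graph of $H$, where $V=\infty$. This proves the first assertion. Under the graph law $X_1^t+Y_1^t=1$, which proves the second.

For the last assertion, let $v(s,s')=\mathrm{Var}(R-R')$. This is a continuous function on $[0,1]^2$. It is positive when $d>0$, because $R-R'$ is continuous in $U$, tends to zero as $U\to0$, and is not identically zero. By (6) there is $\delta>0$ with $\mathrm P(d_2\ge\delta)\ge1/2$ at all times. Hence $\mathrm Ev(X_2^t,\widetilde Y_2^t)\ge c_0>0$ for all $t$.

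Call time $t$ *idle* if $I^t=I^{t+1}=1$. At such a time, $U^t$ affects the first component of $Z^{t+1}$ and no later state. Condition on $Z^0$, on the whole scan, and on the $U^t$ at all times that are not idle. The second component is then determined at every time. The terms $X_1^{t+1}+Y_1^{t+1}$ with $t$ idle are conditionally independent, with variances $v(X_2^t,\widetilde Y_2^t)$, and all other terms are determined.

Time $t$ is idle with probability $1/4$, independently of $Z^t$. Taking the expectation of the conditional variance gives

$$
4T^2\,\mathrm{Var}(\hat{\hat f})\ge\frac14\sum_{t=0}^{T-1}\mathrm Ev(X_2^t,\widetilde Y_2^t)\ge\frac{c_0T}{4}. \qquad ■
$$
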